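# Tight f-Divergence Bounds on the Classification Error Mismatch of a Given Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classifier that uses a model in place of the true distribution loses accuracy relative to the *Bayes* rule. Schlüter et al. bounded this accuracy mismatch in terms of an arbitrary *f-Divergence*. Their bound is tight over all models, but its extremal model is tied between two classes at every observation. In this work, the tight bound is determined for each individual model with a continuous observation space and finitely many classes. The result covers every *f-Divergence*, and remains exact when the model error is prescribed and the *Bayes* error is bounded. It implies the earlier bound and its refinement for low *Bayes* error. The new bound is then estimated for smooth log-linear models with distinct class weight vectors, including Gaussian models with pooled covariance. For such a model and any true distribution at *Kullback-Leibler* distance $D$, the mismatch is at most $\frac32(\kappa D^2/2)^{1/3}+D/8$, in place of a bound of order $\sqrt D$. The constant $\kappa$ depends only on the minimum class distance and on the error that the model predicts for itself, and not on the dimension or the number of classes. The leading term is asymptotically attained by two equiprobable Gaussian classes.**

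## I. Introduction

Statistical classifiers are usually trained to be close to the true distribution in some divergence, but they are judged by their classification error. Bounds on the accuracy mismatch, i.e. on the excess of the model error over the *Bayes* error, connect the two criteria. Schlüter et al. [1] found the best such bound that involves nothing but the value of an *f-Divergence*. Later refinements add assumptions on the true distribution, such as a low *Bayes* error [4], [5] or a margin condition [8]. These are difficult to check, since the true distribution is unknown. The model, on the other hand, is known completely.

This work determines what knowledge of the model is worth. Sec. II reviews the existing bounds. Sec. III proves a bound for a given model, which is attained for every model on a continuous observation space. Sec. IV shows that for smooth log-linear models with distinct weight vectors the exponent of the divergence improves from $1/2$ to $2/3$, with a sharp constant that is free of the dimension and of the number of classes. Sec. V works out specific divergences.

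## II. Existing Bounds on the Accuracy Mismatch

Let $\mathcal C$ be a finite set of at least two classes. The observation space $\mathcal X$ is either *continuous*, i.e. a Borel subset of $\mathbb R^n$ with Lebesgue measure, or countable with counting measure. The model has the joint density $q(x,c)$ and the probability measure $Q$. The true distribution $pr$ may be any probability measure on $\mathcal X\times\mathcal C$. If it has a singular part, its density is taken with respect to a common dominating measure.

Fix measurable decision rules
$$c_{pr}(x)\in\arg\max_c pr(x,c),\qquad c_q(x)\in\arg\max_c q(x,c).$$
Their error probabilities under $pr$ are the *Bayes* error $E_*$ and the model error $E_q$. The accuracy mismatch is
$$\Delta:=E_q-E_*.$$

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the *f-Divergence* is
$$D_f(pr\|q):=\int\sum_c q(x,c)\,f\Big(\frac{pr(x,c)}{q(x,c)}\Big)\,dx .$$
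The conventions are $f(0)=f(0^+)$, $0f(0/0)=0$, and $0f(p/0)=p\lim_{u\to\infty}f(u)/u$. The same notation is used for probability vectors. We use the following standard facts [14]: $D_f$ is nonnegative, jointly convex, and lower semicontinuous on pairs of probability vectors, and it does not increase when the same stochastic map is applied to both arguments (data processing).

Building on [2] and [3], Schlüter et al. [1] proved
$$D_f(pr\|q)\ \ge\ B_f(\Delta):=\tfrac12\big(f(1+\Delta)+f(1-\Delta)\big).\tag{1}$$
For the *Kullback-Leibler* distance $D_{\rm KL}$, given by $f(u)=u\log u$, the right side is
$$g(\Delta):=\tfrac12\big[(1+\Delta)\log(1+\Delta)+(1-\Delta)\log(1-\Delta)\big]\ \ge\ \Delta^2/2 .$$
Under the constraint $E_*\le t<1/2$, Yang et al. [4], [5] refined this to
$$D_{\rm KL}(pr\|q)\ \ge\ (\Delta+2t)\,g\Big(\frac{\Delta}{\Delta+2t}\Big)\qquad\text{for }\Delta<1-2t.\tag{2}$$
Both bounds are tight when the model may be chosen freely, and both are reached by models with ties. For $t>0$, both allow a mismatch of order $\sqrt{D_{\rm KL}}$.

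Better exponents, including $2/3$, are known under margin conditions on the true posterior [6], [7]. Mohri and Zhong [8] obtain them under a weaker condition that depends on the classifier, but their margin is still measured by the true posterior.

Divergence balls around a given model are studied in distributionally robust optimization [10]. The worst model error in such a ball is a function of the nominal error alone [9]. The mismatch behaves differently, because the *Bayes* rule changes with the true distribution. The two largest model posteriors, which govern the bound below, are used in [11] to quantify the robustness of a single decision.

## III. Error Bounds for a Given Model

Let $c_q'(x)$ maximize $q(x,c)$ over $c\ne c_q(x)$, and define
$$q_1(x):=q(x,c_q(x)),\qquad q_2(x):=q(x,c_q'(x)),\qquad \hat A:=\int q_1\,dx,\qquad \hat E:=1-\hat A.$$
Thus $\hat E$ is the error that the model predicts for itself. The *ambiguity curve* of the model is
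$$\Phi(b):=\max\Big\{\int\psi\,q_2\,dx:\ 0\le\psi(x)\le1,\ \int\psi\,q_1\,dx=b\Big\},\qquad 0\le b\le\hat A.$$

By the *Neyman-Pearson* lemma, the maximum is reached by thresholding $q_2/q_1$. For continuous $\mathcal X$, the level set at the threshold can be split, so $\psi$ can be taken to be an indicator function. The curve is concave and nondecreasing with $0\le\Phi(b)\le\min\{b,\hat E\}$. Hence it is continuous, and $\Phi(b)-b$ is nonincreasing. We also use its dual form
$$H(r):=\int\big(rq_2-q_1\big)_+\,dx=\max_b\big(r\Phi(b)-b\big),\qquad r\ge1.\tag{3}$$

Consider the probability vectors
$$Q_b:=\big(\Phi(b),\ b,\ \hat A-b,\ \hat E-\Phi(b)\big).$$
For $0\le\delta\le\varepsilon\le1$, define
$$L_f(\delta,\varepsilon):=\min\big\{D_f(p\|Q_b):\ p_1-p_2\ge\delta,\ p_1+p_4=\varepsilon\big\},\tag{4}$$
$$L_f(\delta):=\min\big\{D_f(p\|Q_b):\ p_1-p_2\ge\delta\big\}.\tag{5}$$
The minima range over $b\in[0,\hat A]$ and probability vectors $p=(p_1,\dots,p_4)$. They exist in $[0,\infty]$ by compactness and lower semicontinuity.

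**Theorem 1:** Fix a model $q$ and a convex $f$ with $f(1)=0$.

(a) Every true distribution satisfies
$$D_f(pr\|q)\ \ge\ L_f(\Delta,E_q)\ \ge\ L_f(\Delta)\ \ge\ B_f(\Delta).\tag{6}$$

(b) If $\mathcal X$ is continuous, the new bounds are attained for this model. For all $0\le\delta\le\varepsilon\le1$,
$$L_f(\delta,\varepsilon)=\min_{pr:\ \Delta\ge\delta,\ E_q=\varepsilon}D_f(pr\|q),\qquad L_f(\delta)=\min_{pr:\ \Delta=\delta}D_f(pr\|q).$$

(c) If $f$ is strictly convex and $0<\delta<1$, then $L_f(\delta)>B_f(\delta)$, unless $q_1(x)=q_2(x)=\frac12\sum_cq(x,c)$ almost everywhere.

Note: since $E_*=E_q-\Delta$, part (b) also solves the problem with a bounded *Bayes* error. The smallest divergence subject to $\Delta\ge\delta$ and $E_*\le t$ is $\min_{\varepsilon\in[\delta,1]}L_f(\max\{\delta,\varepsilon-t\},\varepsilon)$.

*Proof:* First, both distributions are reduced to four cells. Aggregation is also the tool of [1]; here we retain the cell masses that the given model permits. Second, the model masses are moved onto the ambiguity curve. Third, the reduction is reversed to construct extremal true distributions. The last step compares the result with (1).

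### A. Aggregation into Four Cells

For a decision rule $h$, partition $\mathcal X\times\mathcal C$ into
$$\begin{aligned}Z_1&=\{(x,c):c=h(x)\ne c_q(x)\}, & Z_2&=\{(x,c):c=c_q(x)\ne h(x)\},\\ Z_3&=\{(x,c):c=c_q(x)=h(x)\}, & Z_4&=\{(x,c):c\ne c_q(x),\ c\ne h(x)\}.\end{aligned}$$
Take $h=c_{pr}$, and let $p_k$ be the true probability of $Z_k$. Then
$$p_1-p_2=\Delta,\qquad p_1+p_4=E_q.$$
With $S=\{x:h(x)\ne c_q(x)\}$, the model masses satisfy
$$b:=Q(Z_2)=\int_Sq_1\,dx,\qquad a:=Q(Z_1)\le\int_Sq_2\,dx\le\Phi(b).$$
Since $Q(Z_2\cup Z_3)=\hat A$, data processing gives
$$D_f(pr\|q)\ \ge\ D_f\big(p\,\big\|\,(a,\,b,\,\hat A-b,\,\hat E-a)\big).\tag{7}$$

### B. Transfer onto the Ambiguity Curve

By continuity and $\Phi(0)=0$, there is a $\tau\in[0,1]$ with $\Phi(\tau b)=a$. In both vectors of (7), move the fraction $1-\tau$ of the second component to the third. This stochastic map turns the model vector into $Q_{\tau b}$ and the true vector into
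$$p'=\big(p_1,\ \tau p_2,\ p_3+(1-\tau)p_2,\ p_4\big).$$
We have $p_1'-p_2'\ge\Delta$ and $p_1'+p_4'=E_q$. Therefore
$$D_f(pr\|q)\ \ge\ D_f(p'\|Q_{\tau b})\ \ge\ L_f(\Delta,E_q)\ \ge\ L_f(\Delta).$$

### C. Construction of Extremal Distributions

Let $\mathcal X$ be continuous, and let $(p,b)$ minimize (4). Choose a set $S$ with $\int_Sq_1=b$ and $\int_Sq_2=\Phi(b)$. After adding or removing one point, both $S$ and its complement are nonempty. Put $h=c_q'$ on $S$ and $h=c_q$ elsewhere. The four cells of $h$ are then nonempty, and their model masses form the vector $Q_b$.

Define the true distribution as
$$P:=\sum_{k=1}^4p_k\,Q(\,\cdot\mid Z_k),$$
where $Q(\cdot\mid Z_k)$ is replaced by a point mass in $Z_k$ if $Q(Z_k)=0$. The likelihood ratio is constant on each cell of positive model mass, so
$$D_f(P\|Q)=D_f(p\|Q_b)=L_f(\delta,\varepsilon).$$
Under $P$, the model error is $p_1+p_4=\varepsilon$. The accuracy of $h$ exceeds that of $c_q$ by $p_1-p_2$, so $\Delta\ge\delta$. As $L_f(\delta,\varepsilon)$ is nondecreasing in $\delta$, Sec. III-B gives the matching lower bound. This proves the first identity in (b).

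The same construction for (5) gives a $P$ with divergence $L_f(\delta)$ and $\Delta\ge\delta$. Consider the mixtures $tP+(1-t)Q$ for $t\in[0,1]$. Their mismatch is a supremum, over decision rules, of affine functions of $t$ with slopes in $[-2,2]$. It is therefore continuous in $t$, and it vanishes at $t=0$. Hence some mixture has $\Delta=\delta$. By convexity its divergence is at most $L_f(\delta)$, which proves the second identity.

### D. Comparison with the Model-Independent Bound

Let $(p,b)$ minimize (5). Since $\Phi(b)\le b$, mixing $p$ with $Q_b$ allows us to assume $p_1-p_2=\delta$. Merge the last two components of the two vectors into masses $p_0$ and $q_0$, and then add half of this mass to each of the first two components. Data processing gives
$$L_f(\delta)\ \ge\ k(\beta):=D_f\Big(\big(\tfrac{1+\delta}2,\tfrac{1-\delta}2\big)\,\Big\|\,(\beta,1-\beta)\Big),\qquad\beta=\frac{1+\Phi(b)-b}2\le\frac12.\tag{8}$$
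The function $k$ is convex and nonnegative, and it vanishes at $(1+\delta)/2\ge1/2$. Hence $k(\beta)\ge k(1/2)=B_f(\delta)$, which completes (a).

Now assume the conditions of (c), and suppose $L_f(\delta)=B_f(\delta)$. Since $0<k(1/2)<\infty$, convexity gives $k(\beta)>k(1/2)$ for $\beta<1/2$. Thus $\Phi(b)=b$, and equality holds in (8).

If $q_0>0$, strict convexity allows equality in the two final mergers only if $p_1=bp_0/q_0$ and $p_2=bp_0/q_0$. This contradicts $\delta>0$. So $q_0=0$ and $\Phi(b)=b=1/2$, which implies $\int q_2\ge1/2$. Because $2q_2\le q_1+q_2\le\sum_cq(x,c)$, both of these inequalities are equalities almost everywhere. ■

## IV. Error Bounds for Log-Linear Models

Theorem 1 reduces the problem to the ambiguity curve, i.e. to the amount of model mass near the decision boundaries. With many classes there are many boundaries. The standard estimate of the Gaussian mass near the boundary of a polyhedron, *Nazarov*'s inequality [12], [13], accordingly carries a factor of order $\sqrt{\log|\mathcal C|}$. We show that the ambiguity curve needs no such factor.

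Call a model on $\mathcal X=\mathbb R^n$ *smooth log-linear* if
$$q(x,c)=\exp\big(z_c(x)-U(x)\big),\qquad z_c(x)=w_c^{\mathsf T}x+\theta_c,$$
where $U$ is twice continuously differentiable and $\nabla^2U(x)\preceq M$ for all $x$, for some positive definite matrix $M$. Convexity of $U$ is not required. The minimum class distance is
$$d:=\min_{i\ne j}\sqrt{(w_i-w_j)^{\mathsf T}M^{-1}(w_i-w_j)} .$$

Gaussian models with pooled covariance $\Sigma$ and arbitrary positive priors have this form with $M=\Sigma^{-1}$. There, $d$ is the smallest *Mahalanobis* distance between two means. Another example is a linear softmax posterior multiplied by a positive $C^2$ observation density whose logarithm has a Hessian bounded from below.

With the *Mills* ratio $R(\xi):=\int_0^\infty e^{-\xi t-t^2/2}\,dt$, $\xi\in\mathbb R$, define
$$\gamma(d):=\frac{2}{d\,R(d/2)}=\Big(\int_0^\infty e^{-y-2y^2/d^2}\,dy\Big)^{-1}.$$
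The second form shows that $\gamma$ is decreasing and greater than one. The inequality $R(\xi)\ge\xi/(1+\xi^2)$ for $\xi>0$ [15] gives $\gamma(d)\le1+4/d^2$.

Subtracting a multiple of $u-1$ from $f$ leaves $D_f$ unchanged, so we may assume $f\ge0$. Its conjugate is $f^*(y):=\sup_{u>0}(uy-f(u))$.

**Theorem 2:** Let $q$ be smooth log-linear with $d>0$, in any dimension and with any finite number of classes. Let $f\ge0$, and put
$$\kappa:=\gamma(d)\,\hat E .$$

(a) For all $r\ge1$ and $b\in[0,\hat A]$,
$$H(r)\le\kappa\,(\sqrt r-1)^2,\qquad\Phi(b)\le\frac{\kappa b}{\kappa+b}.\tag{9}$$

(b) For every true distribution and every $\lambda>0$ with $f^*(\lambda)<\infty$,
$$D_f(pr\|q)\ \ge\ L_f(\Delta)\ \ge\ \lambda\Delta-\kappa\Big(\sqrt{f^*(\lambda)}-\sqrt{-f^*(-\lambda)}\Big)^2.\tag{10}$$
If $f$ is twice differentiable at $1$ with $f''(1)>0$, then
$$L_f(\delta)\ \ge\ (1-o(1))\,\frac{4f''(1)}{3\sqrt3}\,\frac{\delta^{3/2}}{\sqrt\kappa}\qquad\text{as }\delta/\kappa\to0,\tag{11}$$
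where the $o(1)$ term depends only on $f$ and $\delta/\kappa$.

(c) For two equiprobable Gaussian classes with pooled covariance, at any *Mahalanobis* distance $d>0$, (11) holds with asymptotic equality. Hence the exponent is optimal, and $\gamma(d)$ cannot be lowered for any $d$.

*Proof:* We use *Nazarov*'s device of integrating along the disjoint outer normal rays of a polyhedron [12], [13]. The additional idea is to integrate in both directions from each near-tie, once for each of the two competing classes. The two decay rates add up to the distance between the classes, whatever the priors and the position. This yields a differential inequality for $H$.

The substitution $x\mapsto M^{1/2}x$ preserves $H$ and $\hat E$, so we assume $M=I$. Write
$$d_{ij}=|w_i-w_j|\ge d,\qquad\nu_{ij}=(w_i-w_j)/d_{ij}.$$

### A. Slicing by the Score Gap

Ties between scores lie in finitely many hyperplanes and have measure zero. Let $m(x)=\log(q_1(x)/q_2(x))$. For $s>0$ and $i\ne j$, define
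$$F_{ij}(s):=\{x:\ z_i(x)-z_j(x)=s,\ \ z_j(x)>z_c(x)\ \ \forall c\notin\{i,j\}\}.$$
On this subset of a hyperplane, $i$ is the best class, $j$ is the second best, and $m=s$. Let $\sigma$ denote surface measure (counting measure if $n=1$), and put
$$\rho(s):=\sum_{i\ne j}\frac1{d_{ij}}\int_{F_{ij}(s)}\sqrt{q(x,i)\,q(x,j)}\ d\sigma(x),$$
where the sum is over ordered pairs. By *Fubini*'s theorem,
$$a(s):=\int_{m<s}q_2\,dx=\int_0^se^{-y/2}\rho(y)\,dy,\qquad b(s):=\int_{m<s}q_1\,dx=\int_0^se^{y/2}\rho(y)\,dy.$$
Since $H(e^s)=e^sa(s)-b(s)$, we obtain
$$J(s):=e^{-s/2}H(e^s)=e^{s/2}a(s)-e^{-s/2}b(s)=\int_0^s2\sinh\Big(\frac{s-y}2\Big)\rho(y)\,dy.$$
Thus $J\ge0$ and $J(0)=J'(0)=0$. Moreover, $J'$ is absolutely continuous on bounded intervals, and
$$J''=\rho+J/4\qquad\text{almost everywhere.}\tag{12}$$

Next, define
$$T(x,c):=\max_{c'\ne c}z_{c'}(x)-z_c(x),\qquad G(s):=Q(T>s)\quad\text{for }s\in\mathbb R.$$
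Outside the ties, $T=-m$ for the best class, $T=m$ for the second best, and $T>m$ for all others. Therefore, for $s>0$,
$$G(-s)=\hat E+b(s),\qquad G(s)\le\hat E-a(s),$$
and so
$$e^{s/2}G(s)+e^{-s/2}G(-s)\ \le\ 2\hat E\cosh(s/2)-J(s).\tag{13}$$

### B. Integration along Pairs of Normal Rays

Fix $s>0$ and a class $j$. Consider the closed convex polyhedron $K=\{x:T(x,j)\le s\}$. Each $x\in F_{ij}(s)$ belongs to $K$, and $K$ lies in the half-space $\{y:\nu_{ij}^{\mathsf T}(y-x)\le0\}$. Hence, for $t>0$, the point $x+t\nu_{ij}$ is outside $K$, and its nearest point in $K$ is $x$. The point $x$ in turn determines $i$ as its best class. All these rays are therefore disjoint. Integrating over them and summing over $j$ gives
$$G(s)\ \ge\ \sum_{i\ne j}\int_{F_{ij}(s)}\int_0^\infty q(x+t\nu_{ij},\,j)\,dt\,d\sigma(x).\tag{14}$$

Now fix $i$, and consider the polyhedron $\{x:T(x,i)\le-s\}$. It contains $F_{ij}(s)$, with outer normal $-\nu_{ij}$, and each $x\in F_{ij}(s)$ determines $j$ as its second best class. The same argument gives
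$$G(-s)\ \ge\ \sum_{i\ne j}\int_{F_{ij}(s)}\int_0^\infty q(x-t\nu_{ij},\,i)\,dt\,d\sigma(x).\tag{15}$$

For $x\in F_{ij}(s)$, let $\xi=\nu_{ij}^{\mathsf T}(\nabla U(x)-w_j)$. Then $\nu_{ij}^{\mathsf T}(w_i-\nabla U(x))=d_{ij}-\xi$. *Taylor*'s formula and $\nabla^2U\preceq I$ give
$$q(x+t\nu_{ij},j)\ge q(x,j)\,e^{-\xi t-t^2/2},\qquad q(x-t\nu_{ij},i)\ge q(x,i)\,e^{-(d_{ij}-\xi)t-t^2/2}.$$
On $F_{ij}(s)$ we also have $e^{s/2}q(x,j)=e^{-s/2}q(x,i)=\sqrt{q(x,i)q(x,j)}$. Combining (14) and (15), we obtain
$$\begin{aligned}&e^{s/2}G(s)+e^{-s/2}G(-s)\\&\quad\ge\sum_{i\ne j}\int_{F_{ij}(s)}\sqrt{q(x,i)q(x,j)}\,\big[R(\xi)+R(d_{ij}-\xi)\big]\,d\sigma\\&\quad\ge\sum_{i\ne j}2R(d_{ij}/2)\int_{F_{ij}(s)}\sqrt{q(x,i)q(x,j)}\,d\sigma&&\text{(convexity of }R)\\&\quad\ge\frac4{\gamma(d)}\,\rho(s)&&(\gamma(d_{ij})\le\gamma(d)).\end{aligned}\tag{16}$$

### C. Solution of the Differential Inequality

By (13) and (16),
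$$\rho(s)\le\frac\kappa2\cosh(s/2)-\frac{\gamma(d)}4J(s).$$
Insert this into (12). Since $\gamma(d)>1$ and $J\ge0$, it follows that $J''(s)\le\frac\kappa2\cosh(s/2)$ almost everywhere. Integrating twice gives $J(s)\le2\kappa(\cosh(s/2)-1)$, which is
$$H(e^s)\le\kappa\,(e^{s/2}-1)^2.$$
By (3), $\Phi(b)\le(b+H(r))/r$. The choice $\sqrt r=1+b/\kappa$ gives the second inequality in (9). This proves (a).

### D. Lower Bound for the f-Divergence

Put $y_+=f^*(\lambda)$ and $y_-=-f^*(-\lambda)$. From $f\ge0$ and $f(1)=0$ we get $y_+\ge\lambda\ge y_-\ge0$ and $f^*(0)=0$.

*Fenchel*'s inequality $vf(u/v)\ge yu-vf^*(y)$ holds for all $u,v\ge0$ when $f^*(y)<\infty$. Apply it to the four components in (5) with $y=\lambda,-\lambda,0,0$. For every feasible pair $(p,b)$,
$$D_f(p\|Q_b)\ \ge\ \lambda\delta-\big(y_+\Phi(b)-y_-b\big).$$
If $y_->0$, then (3) and (9) give
$$y_+\Phi(b)-y_-b\ \le\ y_-H(y_+/y_-)\ \le\ \kappa\big(\sqrt{y_+}-\sqrt{y_-}\big)^2.$$
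The inequality between the outer terms extends to $y_-=0$ by continuity. This proves (10).

Now let $\mu=f''(1)>0$, so that $f(u)\sim\mu(u-1)^2/2$ as $u\to1$. By convexity, $f(u)/|u-1|$ is bounded away from zero outside any neighborhood of $1$. For small $\lambda$, the suprema defining $f^*(\pm\lambda)$ can thus be restricted to that neighborhood. This gives
$$y_\pm=\lambda\pm\frac{\lambda^2}{2\mu}+o(\lambda^2),\qquad\big(\sqrt{y_+}-\sqrt{y_-}\big)^2\sim\frac{\lambda^3}{4\mu^2}.$$
With $\lambda=2\mu\sqrt{\delta/(3\kappa)}$, the lower bound becomes $(\frac23-o(1))\lambda\delta$, which is (11).

### E. Tightness for Two Gaussian Classes

Let $\varphi$ be the standard normal density. For the model in (c), direct integration gives
$$\hat E=\varphi(d/2)R(d/2),\qquad\kappa=\frac{2\varphi(d/2)}d,\qquad\rho(s)=\frac\kappa2\,e^{-s^2/(2d^2)}.$$
The set $\{m<s\}$ is a *Neyman-Pearson* set, so $a(s)=\Phi(b(s))$. Take $s=2\sqrt{\delta/(3\kappa)}$ and let $\delta\to0$. Then
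$$a(s)\sim b(s)\sim\frac{\kappa s}2=\sqrt{\frac{\kappa\delta}3},\qquad b(s)-a(s)\sim\frac{\kappa s^2}4=\frac\delta3.$$

Put $\eta=(\delta+b(s)-a(s))/2$, so that $\eta\sim2\delta/3$ and $\eta=o(b(s))$. For small $\delta$, the vector $p=Q_{b(s)}+(\eta,-\eta,0,0)$ is a probability vector with $p_1-p_2=\delta$. Its divergence is
$$D_f(p\|Q_{b(s)})\sim\frac\mu2\Big(\frac{\eta^2}{a(s)}+\frac{\eta^2}{b(s)}\Big)\sim\frac{4\mu}{3\sqrt3}\,\frac{\delta^{3/2}}{\sqrt\kappa}.$$
This matches (11). By Theorem 1(b), the value $L_f(\delta)$ is realized by a true distribution with $\Delta=\delta$. ■

## V. Bounds for Specific f-Divergences

This section makes the two theorems explicit for common choices of $f$. We abbreviate $D=D_{\rm KL}(pr\|q)$.

### A. Kullback-Leibler, Arbitrary Model

For $f(u)=u\log u$, the bound (5) is
$$L_{\rm KL}(\delta)=\sup_{r\ge1}\Big\{\delta\log r-\log\Big(1+\big(1-\tfrac1r\big)H(r)\Big)\Big\}.\tag{17}$$
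To see this, fix $b$. The minimum relative entropy under a lower bound on a mean equals the *Chernoff* exponent [16, Sec. 2.1]. The minimum over $p$ in (5) is therefore
$$\sup_{\lambda\ge0}\Big\{\lambda\delta-\log\big(1+(e^\lambda-1)\Phi(b)-(1-e^{-\lambda})b\big)\Big\}.$$
The expression in braces is continuous, concave in $\lambda$, and convex in $b$ on a compact interval. By the minimax theorem [17], the minimum over $b$ and the supremum can be exchanged. Then (3) gives (17).

A model that is tied everywhere between two classes of posterior $1/2$ has $H(r)=(r-1)/2$, and (17) returns $g(\delta)$. If instead the ties $q_1=q_2$ have model probability zero, then
$$H(r)\le(r-1)\int_{q_1<rq_2}q_2\,dx=o(r-1)\qquad\text{as }r\to1.$$
Taking $r=e^{N\delta}$ with arbitrarily large fixed $N$ shows that $L_{\rm KL}(\delta)/\delta^2\to\infty$ as $\delta\to0$. For every such model, the quadratic order of (1), and of (2) with $t>0$, is therefore not attained.

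Theorem 1 also implies (2). Let $E_*\le t$ with $t>0$, and let $(p,b)$ be feasible for $L_{\rm KL}(\Delta,E_q)$. Then $p_2\le p_1-\Delta\le E_q-\Delta\le t$. For $0\le s<1$, apply $u\log(u/v)\ge u\log y+u-vy$ to the four components, with $y=1+s,\,1-s,\,1,\,1$. Since $\Phi(b)\le b$,
$$D_{\rm KL}(p\|Q_b)\ \ge\ p_1\log(1+s)+p_2\log(1-s)\ \ge\ \Delta\log(1+s)+t\log(1-s^2).\tag{18}$$
The choice $s=\Delta/(\Delta+2t)$ gives (2). The case $t=0$ follows by a limit.

### B. Kullback-Leibler, Log-Linear Model

Under the assumptions of Theorem 2, every true distribution satisfies
$$\Delta\ \le\ \frac32\Big(\frac{\kappa D^2}2\Big)^{1/3}+\frac D8,\qquad\kappa=\gamma(d)\hat E\le\Big(1+\frac4{d^2}\Big)\hat E.\tag{19}$$

For the proof, assume $0<D<\infty$ and take $f(u)=u\log u-u+1$, so that $f^*(y)=e^y-1$. For $0<\lambda<8$, the square in (10) equals
$$8\sinh\frac\lambda2\,\sinh^2\frac\lambda4\ \le\ \frac{\lambda^3}4e^{\lambda^2/16}\ \le\ \frac{\lambda^3}{4(1-\lambda/8)^2}.$$
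The first step uses $\sinh y\le ye^{y^2/6}$. The second uses $-\log(1-y)\ge2y^2$ on $[0,1)$, where the difference of the two sides has derivative $(1-2y)^2/(1-y)\ge0$.

Writing $1/\lambda=1/\lambda_0+1/8$ with $\lambda_0>0$, we obtain
$$\Delta\le\frac D{\lambda_0}+\frac D8+\frac{\kappa\lambda_0^2}4.$$
The choice $\lambda_0=(2D/\kappa)^{1/3}$ gives (19). By Theorem 2(c), the constant of the leading term is optimal.

As an example, let $d\ge4$, $\hat E\le0.02$ and $D=0.01$. Bound (1) allows $\Delta\approx0.141$. Bound (2), with the additional assumption $E_*\le0.02$, allows $\Delta\approx0.039$. Bound (19) gives $\Delta<0.018$, without an assumption on $E_*$ and for any number of classes.

### C. Kullback-Leibler, Log-Linear True Distribution

Theorem 2(a) can also be applied to the true distribution. Let $pr$ be smooth log-linear with distance $d>0$, put $\kappa_*=\gamma(d)E_*$, and let the model be arbitrary. Then
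$$\Delta\le(16\,\kappa_*D^2)^{1/3}+2D.\tag{20}$$
No tightness is claimed for the constants in (20).

Assume $\Delta>0$ and $D<\infty$, and take the cell probabilities $p_k$ of Sec. III-A. By definition, $p_2$ is at most the value of the ambiguity curve of $pr$ at $p_1$. So (9) gives $p_1p_2\le\kappa_*\Delta$, and $v=p_1+p_2$ satisfies $v^2\le\Delta^2+4\kappa_*\Delta$.

Since $a\le b$, the first inequality of (18) also holds for the vectors in (7). Its supremum over $s$ gives $D\ge v\,g(\Delta/v)\ge\Delta^2/(2v)$. Hence
$$\Delta(\Delta^2-4D^2)\le16\kappa_*D^2.$$
For $\Delta>2D$, the left side is at least $(\Delta-2D)^3$, and (20) follows.

### D. Reversed Kullback-Leibler, Chi-Squared, and Hellinger

For these distances, (10) and (11) apply with the following entries.

| Distance | $f(u)$ | $f^*(y)$ for $-1<y<1$ | $f''(1)$ |
|---|---|---|---|
| Reversed *Kullback-Leibler* | $u-1-\log u$ | $-\log(1-y)$ | $1$ |
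| $\chi^2$ | $(u-1)^2$ | $y+y^2/4$ | $2$ |
| *Hellinger* | $(\sqrt u-1)^2$ | $y/(1-y)$ | $1/2$ |

In each case, (1) is of order $\Delta^2$ for small $\Delta$, whereas the models of Theorem 2 require a divergence of order at least $\Delta^{3/2}$.

### E. Total Variational Distance

Let $V=D_f(pr\|q)$ with $f(u)=|u-1|$, for which (1) reads $\Delta\le V$. By Theorem 1(a), there is a pair $(p,b)$ with $p_1-p_2\ge\Delta$ and $D_f(p\|Q_b)\le V$. It satisfies
$$p_1\le\Phi(b)+V/2,\qquad p_2\ge(b-V/2)_+.$$
Since $\Phi(b)$ is nondecreasing and $\Phi(b)-b$ is nonincreasing, every model obeys
$$\Delta\ \le\ \frac V2+\Phi\Big(\min\Big\{\frac V2,\hat A\Big\}\Big)\ \le\ V.\tag{21}$$

For continuous $\mathcal X$ and $V\le2\hat A$, the first inequality is attained: take $b=V/2$ and move the whole second component of $Q_b$ to the first. For the models of Theorem 2, (21) gives
$$\Delta\le\frac V2+\frac{\kappa V}{2\kappa+V}.$$

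## VI. Conclusion

For every model with a continuous observation space and finitely many classes, the smallest *f-Divergence* compatible with a given accuracy mismatch was determined, also with a prescribed model error and a bounded *Bayes* error. The model enters only through its ambiguity curve and its predicted error. The bounds of [1] and [4] follow as relaxations. For smooth log-linear models with distinct weight vectors, the ambiguity curve was bounded independently of the dimension and the number of classes. For divergences with $f''(1)>0$, this replaces the square-root law by a two-thirds power law whose leading constant is optimal over this class of models.
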